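# The Strongest Local Propagator for Normal Hybrid MKNF Knowledge Bases

Claude

*Autonomous unpublished manuscript*

**Abstract.** Solvers for hybrid MKNF knowledge bases rely on well-founded operators for constraint propagation. Increasingly strong operators have been proposed, but it has not been clear how much such an operator could infer. We answer this question for ground normal knowledge bases and *local* propagators. The ontology is presented by Horn clauses, atoms and rules are grouped into the nodes of a graph, and a propagator is local if its inferences carry over to every finite covering of that graph. We prove that three principles together yield everything that a sound local propagator can infer: a system of linear equations, a form of unfounded sets, and their time reversal, which we call unending sets. The resulting operator runs in polynomial time when each node involves boundedly many atoms. In particular, it has polynomial data complexity for Datalog-rewritable ontologies and DL-safe rules, grouped by individuals. When the nodes are single atoms, rules and minimal entailments, it can be computed for any ontology by polynomially many entailment tests, and it strictly improves on the polynomial operators of Ji, Liu and You (2017). We also decide, in polynomial time for bounded nodes, which atoms can be turned into facts in all coverings. Finally, we show that if propagators may detect cycles of length at most six, the strongest one is no longer computable.

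**Keywords:** Hybrid MKNF, Constraint propagation, Unfounded set, Well-founded operator, Graph covering.

## 1 Introduction

Hybrid MKNF knowledge bases (Motik and Rosati 2010) join an open world ontology and closed world rules under one semantics. Their models can be found by DPLL search, in which each decision is followed by a call to a propagator. The more truth values the propagator finds, the fewer decisions remain.

Knorr et al. (2011) defined an alternating fixpoint construction for these knowledge bases. Ji et al. (2017) asked what a constraint propagator for them should be. They introduced unfounded sets and two operators, $W_{\mathcal K}$ and $E_{\mathcal K}$, and observed that the stronger one cannot be used to simplify a knowledge base. Killen and You (2021) showed that recognizing these unfounded atoms is coNP-hard, so that the polynomial construction of Ji et al. only approximates them. Further operators were given by Liu and You (2022), Killen and You (2023) and Killen et al. (2023). In this line of work an operator is assessed by comparing it with earlier ones. Such comparisons do not tell us whether some kind of inference is still missing.

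To pose that question we need a class of propagators defined without reference to particular inference rules. Unit propagation, support propagation and the computation of unfounded sets in logic programs all pass information between neighboring atoms and rules. They never test whether two paths lead to the same atom. They therefore behave alike on a program and on any *lift* of it, obtained by making several copies and permuting the connections among the copies. We call a propagator *local* if its inferences carry over to lifts. This is the usual notion for anonymous networks (Angluin 1980). It places no limit on running time or on how far information travels.

In this paper we determine the power of local propagation exactly. Our results, all for ground normal knowledge bases, are the following.

- We characterize when some lift has a model. Counting, unfounded sets and *unending sets* are the only obstructions (Theorem 3.1). Unfounded sets use the fact that a derivation has a first step, and unending sets use the fact that it has a last step.

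- We obtain an operator $S_{\mathcal K}$ that is at least as strong as every sound local propagator. It runs in time $n^{O(w)}$, where $w$ bounds the number of atoms involved in one node (Theorem 3.2).

- We identify $S_{\mathcal K}$ when the nodes are single atoms, rules and minimal entailments. It then needs only polynomially many entailment tests, whatever the ontology, and strictly extends the polynomial version of $E_{\mathcal K}$ (Theorem 3.3). When the ontology forms one node, it extends the exact version (Proposition 3.1).

- We show that a slightly weaker notion of locality, which lets propagators see short cycles, has an uncomputable optimum (Theorem 3.4).

- We give knowledge bases with $w=4$ that $S_{\mathcal K}$ refutes without search, while DPLL with $E_{\mathcal K}$ needs $2^{\Omega(\sqrt n)}$ decisions (Theorem 4.2). We also give an $n^{O(w)}$ test for simplifications that are safe in all lifts (Theorem 5.1).

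We end with related work and open questions. The proofs are in Appendix A.

## 2 Preliminaries

### 2.1 Hybrid MKNF knowledge bases

A ground normal hybrid MKNF knowledge base $\mathcal K=(\mathcal O,\mathcal P)$ consists of an ontology $\mathcal O$, which we assume consistent, and a finite nonempty set $\mathcal P$ of ground rules
$$\mathbf K a\leftarrow \mathbf K b_1,\dots,\mathbf K b_k,\ \mathbf{not}\,c_1,\dots,\mathbf{not}\,c_m .$$
We identify $\mathbf Ka$ with $a$ and write $\mathsf{KA}(\mathcal K)$ for the set of atoms of $\mathcal P$. For $B\subseteq\mathsf{KA}(\mathcal K)$, let $\mathsf{OB}_{\mathcal O,B}$ be the first-order theory $\mathcal O\cup B$. Let $\Gamma(B)$ be the least subset of $\mathsf{KA}(\mathcal K)$ closed under entailment with $\mathcal O$ and under the rules whose negative body is disjoint from $B$. The MKNF models of $\mathcal K$ correspond one-to-one to the sets $B$ such that $B=\Gamma(B)$ and $\mathsf{OB}_{\mathcal O,B}$ is consistent (Motik and Rosati 2010).

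A *partial partition* is a pair $(T,F)$ of disjoint sets of atoms. Pairs are ordered by componentwise inclusion $\sqsubseteq$. A pair that is not disjoint is a *conflict*, and is identified with the greatest pair. A set $J$ *agrees* with $(T,F)$ if $T\subseteq J$ and $J\cap F=\emptyset$. A rule is *blocked* by $(T,F)$ if its positive body meets $F$ or its negative body meets $T$.

### 2.2 Horn presentations

A *Horn presentation* of $\mathcal O$ is a finite set $\mathcal H$ of ground clauses $a\leftarrow B$ and $\bot\leftarrow B$, possibly with auxiliary atoms, such that
$$\mathsf{OB}_{\mathcal O,B}\models a\iff \mathcal H\cup B\models a\qquad\text{for all }B\subseteq\mathsf{KA}(\mathcal K),\ a\in\mathsf{KA}(\mathcal K)\cup\{\bot\}.$$

Every ontology has one. The *canonical presentation* contains $a\leftarrow B$ for each such $a$ and each minimal $B\subseteq\mathsf{KA}(\mathcal K)\setminus\{a\}$ with $\mathsf{OB}_{\mathcal O,B}\models a$. It may be exponentially large. If the TBox has a Datalog rewriting that preserves ground atomic consequences and inconsistency, as in Horn description logics (Hustadt et al. 2005), grounding the rewriting gives a presentation of size polynomial in the data.

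We regard $\Pi=\mathcal P\cup\mathcal H$ as a normal program with constraints. On consistent sets, $\mathcal H$ and $\mathcal O$ derive the same atoms of $\mathsf{KA}(\mathcal K)$. Hence the stable models of $\Pi$ correspond one-to-one to the MKNF models of $\mathcal K$, and we call them simply *models*.

A set $J$ is a model if and only if it satisfies $\Pi$ classically and has a *derivation* (Fages 1994). A derivation lists the atoms of $J$ and gives, for each, a rule with that head whose body is true in $J$ and whose positive body is listed earlier.

### 2.3 Well-founded operators

We recall the operators of Ji et al. (2017). Given $(T,F)$, call $B$ *admissible* if $\mathsf{OB}_{\mathcal O,T\cup B}$ is consistent and entails no atom of $F$. A set $X\subseteq\mathsf{KA}(\mathcal K)$ is *unfounded w.r.t.* $(T,F)$ if the following holds for all $a\in X$ and $R\subseteq\mathcal P$. Whenever $\mathit{head}(R)$ is admissible and $\mathsf{OB}_{\mathcal O,T\cup \mathit{head}(R)}\models a$, some rule of $R$ is blocked or has a positive body atom in $X$.

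The operator $W_{\mathcal K}$ repeatedly makes true the heads of rules with true bodies and the consequences of $\mathsf{OB}_{\mathcal O,T}$, and makes unfounded atoms false. The operator $E_{\mathcal K}$ adds unit propagation on the rules, read as clauses. Tautological clauses are always skipped.

The polynomial versions of these operators falsify the complement of a set $\mathsf{Atmost}(T,F)$ instead. This is the least set closed under entailment and under those unblocked rules whose head is admissible by itself. We write $E^\circ_{\mathcal K}$ for this version of $E_{\mathcal K}$.

## 3 Unending Sets and the Strongest Local Operator

We first define locality, and then introduce the three inference principles and the operator that combines them. At the end we compare this operator with earlier ones and show the limits of the approach.

### 3.1 Local propagators

**Definition 3.1.** A *layout* partitions the atoms of $\Pi$ into *sites* and the rules of $\Pi$ into *components*. Sites and components are the *nodes* of the *layout graph*, in which a component $C$ is adjacent to a site $s$ if an atom of $s$ occurs in $C$. Let $\mathit{At}(C)$ be the union of the sites adjacent to $C$. The *width* is the maximum of $|\mathit{At}(C)|$. A knowledge base together with a Horn presentation and a layout is *structured*.

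In the *atomic layout*, every site is one atom and every component is one rule. In the *individual layout*, atoms are grouped by the set of constants they mention, and so are rules. A local propagator may reason without restriction inside a node.

**Definition 3.2.** Let $N\ge1$, and choose a permutation $\pi_{C,s}$ of $\{1,\dots,N\}$ for each adjacent pair $C,s$. The resulting *lift* $\tilde{\mathcal K}$ has copies $a_1,\dots,a_N$ of each atom $a$. Its sites are the sets $\{a_i\mid a\in s\}$. Its components are $N$ copies of each $C$, where the $i$-th copy replaces each $a\in s$ by $a_{\pi_{C,s}(i)}$. For a set $A$ of atoms, $\tilde A$ denotes the set of all their copies.

A lift is again a structured knowledge base. Its ontology consists of the copies of the clauses of $\mathcal H$.

**Definition 3.3.** A *propagator* $\Phi$ assigns a pair $\Phi_{\mathcal K}(T,F)$ to each structured $\mathcal K$ and partial partition $(T,F)$. It is *sound* if every model agreeing with $(T,F)$ agrees with $\Phi_{\mathcal K}(T,F)$. It is *local* if $\Phi_{\mathcal K}(T,F)=(T',F')$ implies $(\tilde T',\tilde F')\sqsubseteq\Phi_{\tilde{\mathcal K}}(\tilde T,\tilde F)$ for every lift $\tilde{\mathcal K}$.

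It is easy to see that a strongest sound local propagator exists: it infers whatever holds in all models of all lifts. But there are infinitely many lifts, and even for $N=1$ this kind of inference is coNP-hard. The problem is to describe this propagator and to compute it.

### 3.2 Unfounded and unending sets

Fix a structured $\mathcal K$ and a partial partition $(T,F)$. A scenario records what one node sees of a derivation: which atoms are true, in which order they are derived, and which components derive them.

**Definition 3.4.** A *scenario of a site* $s$ is a possibly empty sequence of entries $(a,D)$, with distinct atoms $a\in s$ and components $D$ adjacent to $s$. It must list all atoms of $T\cap s$ and none of $F$.

A *scenario of a component* $C$ is a sequence $u$ of entries with distinct atoms from $\mathit{At}(C)$ such that:

- for each adjacent site $s$, the subsequence $u|s$ on the atoms of $s$ is a scenario of $s$;
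- the set $J$ of listed atoms satisfies $C$ classically;
- for each entry of the form $(a,C)$, some rule of $C$ has head $a$, a body true in $J$, and a positive body listed before $a$.

Scenarios of different nodes are regarded as different objects.

A *run* consists of a lift, a model of it that agrees with $(\tilde T,\tilde F)$, and a derivation of that model. By forgetting copy indices, a run induces a scenario at each copy of each node. We now ask which sets $\Sigma$ of scenarios arise in this way.

**Definition 3.5.** A *weighting* of $\Sigma$ is a nonnegative real function $\lambda$ on scenarios, zero outside $\Sigma$, such that
$$\lambda(v)=\sum_{u\text{ a scenario of }C,\ u|s=v}\lambda(u)\tag{1}$$
for all adjacent $C,s$ and all scenarios $v$ of $s$. The set $\Sigma$ is *balanced* if some weighting is positive on all of $\Sigma$.

An *occurrence* of $\Sigma$ is a pair $(v,a)$, where $v\in\Sigma$ is a site scenario that lists $a$. In a component scenario $u$, the entry of an atom $b$ from site $s$ *displays* the pair $(u|s,b)$.

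**Definition 3.6.** A set $X$ of occurrences is *unfounded in* $\Sigma$ if for each $(v,a)\in X$, with $v$ a scenario of $s$, there is a component $C$ adjacent to $s$ with the following property. In every scenario $u\in\Sigma$ of $C$ with $u|s=v$, some entry **before** $a$ displays a member of $X$.

The set $X$ is *unending in* $\Sigma$ if the same holds with **after** in place of before.

No member of an unfounded set can be the first of that set to be derived, and no member of an unending set can be the last. Both kinds of set are closed under union. The greatest of each kind is found by starting from all occurrences and repeatedly removing those that violate the condition.

**Theorem 3.1.** *A set $\Sigma$ is the set of scenarios induced by some run if and only if*

1. *it contains a scenario of every node and is balanced,*
2. *it has no nonempty unfounded set, and*
3. *it has no nonempty unending set.*

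The conditions are plainly necessary, and the content of the theorem is their sufficiency. A weighting suggests how many copies of each scenario to take, but connecting the copies arbitrarily may create circular derivations. Moreover, the atoms of a site are copied together, so their connections cannot be repaired separately. The proof uses duality and Ramsey's theorem to show that no further obstruction exists.

### 3.3 A strongest well-founded operator

**Algorithm 1:** $S_{\mathcal K}(T,F)$

1. Let $\Sigma$ be the set of all scenarios.
2. Repeat until $\Sigma$ does not change:
   - delete the scenarios that have weight zero in every weighting of $\Sigma$;
   - delete each site scenario $v$ such that some $(v,a)$ lies in the greatest unfounded set or the greatest unending set of $\Sigma$.
3. If some node has no scenario left, return a conflict.
4. Otherwise return $(T^*,F^*)$. An atom is in $T^*$ if all remaining scenarios of its site list it, and in $F^*$ if none does.

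**Theorem 3.2.** *Let $\mathcal K$ be a structured knowledge base of width $w$ whose program $\Pi$ has size $n$.*

1. *$S_{\mathcal K}(T,F)$ makes $a$ true (false) if and only if all copies of $a$ are true (false) in all models of all lifts that agree with $(\tilde T,\tilde F)$. It is a conflict if and only if there is no such model.*
2. *$S$ is sound, local and monotonic. Every sound local propagator $\Phi$, computable or not, satisfies $\Phi_{\mathcal K}(T,F)\sqsubseteq S_{\mathcal K}(T,F)$.*
3. *$S_{\mathcal K}(T,F)$ can be computed in time $n^{O(w)}$.*

For a fixed Datalog rewriting and fixed DL-safe rules, the individual layout of the grounding has bounded width. This gives the following.

**Corollary 3.1.** *For Datalog-rewritable TBoxes and normal DL-safe rules, the strongest sound local propagator for the individual layout has polynomial data complexity.*

The next example shows that unending sets cannot be omitted.

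**Example 1.** Let $\mathcal O$ be $l\wedge r\supset a$, and take single atoms as sites. There are two components:
$$C=\{\mathbf Kl\leftarrow\mathbf Ka,\mathbf{not}\,r.\quad \mathbf Kr\leftarrow\mathbf Ka,\mathbf{not}\,l.\},\qquad D=\{a\leftarrow l,r.\quad\mathbf Ka\leftarrow\mathbf{not}\,l,\mathbf{not}\,r.\}.$$
From $(T,F)=(\{a\},\emptyset)$, neither $E_{\mathcal K}$ nor $E^\circ_{\mathcal K}$ infers anything.

Only $D$ can derive $a$, and only $C$ can derive $l$ and $r$, so we write entries as atoms. The relevant scenarios of $C$ are $(a,l)$ and $(a,r)$. Those of $D$ are $(a)$, $(l,r,a)$ and $(r,l,a)$. The weights $\frac12,\frac12$ and $\frac12,\frac14,\frac14$ extend to a solution of (1).

There is no nonempty unfounded set. The atom $a$ can come first in both components, and each of $l$ and $r$ need only be preceded by $a$. However, the three occurrences form an unending set: in $C$, the atom $a$ is always followed by $l$ or $r$, and in $D$ these are always followed by $a$. Hence $S_{\mathcal K}(T,F)$ is a conflict.

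### 3.4 Relations to earlier well-founded operators

If the whole ontology lies in one node, calls to its reasoner are local.

**Proposition 3.1.** *If $\mathcal H$ is contained in one component, then $W_{\mathcal K}(T,F)\sqsubseteq S_{\mathcal K}(T,F)$ and $E_{\mathcal K}(T,F)\sqsubseteq S_{\mathcal K}(T,F)$ for every partial partition of $\mathsf{KA}(\mathcal K)$.*

Such a layout may have large width, as one expects from the hardness of $E_{\mathcal K}$. At the other extreme, the atomic layout needs no bound on the width.

Call a rule of $\Pi$ *proper* if it has a head atom that does not occur in its body, and its positive and negative bodies are disjoint. Consider three inferences from $(T,F)$.

- **(U)** Apply unit propagation to the clauses of $\Pi$.
- **(F)** Make false all atoms outside $A$, the least set that contains the head of every unblocked proper rule whose positive body lies in $A$.
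- **(B)** If $a\in T$ is the head of exactly one unblocked proper rule, make the body of that rule true.

**Theorem 3.3.** *Let $\mathcal K$ have the atomic layout.*

1. *$S_{\mathcal K}(T,F)$ is the closure of $(T,F)$ under (U), (F) and (B). If it is not a conflict, some lift with $N=2$ has a model that agrees with it and gives each undecided atom one true and one false copy.*
2. *For the canonical presentation of an arbitrary ontology, $S_{\mathcal K}(T,F)$ can be computed in time polynomial in the size of $\mathcal P$, using entailment tests $\mathsf{OB}_{\mathcal O,B}\models a$ as an oracle. The presentation need not be constructed.*
3. *For that presentation, $E^\circ_{\mathcal K}(T,F)\sqsubseteq S_{\mathcal K}(T,F)$, and the inclusion can be strict.*

These three inferences are essentially those of the *expand* function of smodels (Simons et al. 2002). For normal logic programs with constraints, part 1 thus says that they are complete for local propagation on the atomic layout.

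**Example 2** (Ji et al. 2017). Let $\mathcal O$ be $\neg c$, with the rules
$$\mathbf Ka\leftarrow\mathbf Kd.\qquad\mathbf Kb\leftarrow\mathbf{not}\,d.\qquad\mathbf Kd\leftarrow\mathbf{not}\,b.\qquad\mathbf Kc\leftarrow\mathbf{not}\,a.$$
From $(\emptyset,\emptyset)$, both $E_{\mathcal K}$ and $E^\circ_{\mathcal K}$ stop at $(\{a\},\{c\})$. Two applications of (B) give $(\{a,d\},\{b,c\})$, the only model.

### 3.5 Beyond locality

One may hope to extend Theorem 3.2 to propagators that recognize short cycles, as a bounded lookahead does. Call a lift *faithful* if every cycle of length at most six in the layout graph lifts to cycles of the same length. Call a propagator *weakly local* if it satisfies Definition 3.3 for faithful lifts.

**Theorem 3.4.** *There is a strongest sound weakly local propagator. It is not computable, even on atomic layouts of width two.*

## 4 Computing MKNF Models

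We use $S_{\mathcal K}$ in the DPLL procedure of Ji et al. The procedure replaces $(T,F)$ by $S_{\mathcal K}(T,F)$, fails on a conflict, and succeeds if every atom is decided. Otherwise it branches on an undecided atom.

**Theorem 4.1.** *Started from $(\emptyset,\emptyset)$, the procedure succeeds if and only if $\mathcal K$ has an MKNF model. On success, $T$ is a model.*

Theorem 3.2 also tells us when consistency can be decided without search.

**Corollary 4.1.** *For a class of structured knowledge bases, some sound local propagator refutes all inconsistent members from $(\emptyset,\emptyset)$ if and only if no inconsistent member has a consistent lift. In that case $S$ does so, in polynomial time if the width is bounded.*

The gain over the earlier operators can be large even at small width.

**Theorem 4.2.** *There are structured knowledge bases $\mathcal K_m$ of size $O(m^2)$ and width four such that $S_{\mathcal K_m}(\emptyset,\emptyset)$ is a conflict, while DPLL with $E$ or $E^\circ$ makes $2^{\Omega(m)}$ decisions under every branching strategy.*

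## 5 Simplifying Hybrid MKNF Knowledge Bases

A grounder would like to turn true atoms into facts, after which they can be removed from the rules. This is not always safe. In Example 2, the atom $a$ holds in the only model, yet adding it as a fact creates a second model.

Call a set $A$ of atoms *locally safe* if, in every lift, adding $\tilde A$ as facts leaves the models unchanged. Taking $N=1$ shows that a locally safe set can be used to simplify $\mathcal K$ itself.

**Theorem 5.1.** *For a structured knowledge base of size $n$ and width $w$, whether a given set is locally safe can be decided in time $n^{O(w)}$.*

**Example 3.** Consider another example of Ji et al., with ontology $\neg c$ and rules
$$\mathbf Ka\leftarrow\mathbf{not}\,b.\qquad\mathbf Kb\leftarrow\mathbf{not}\,a.\qquad\mathbf Kc\leftarrow\mathbf Ka.$$
The operator $W_{\mathcal K}$ leaves $b$ undecided, so their simplification does not use it. In every lift, with or without the copies of $b$ as facts, the only model consists of those copies. Hence $\{b\}$ is locally safe.

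## 6 Related Work and Discussion

**Propagators for hybrid knowledge bases.** The operators cited in the introduction extend one another by particular inferences. Theorems 3.2 and 3.3 instead give an upper limit for a whole class of propagators and attain it. The limit is relative to the presentation and the layout. Lookahead and conflict-driven learning (Kinahan et al. 2024) are in general not local. Neither is testing a hypothesis against an ontology that is spread over several components. These techniques can be combined with $S_{\mathcal K}$, and we do not claim that it subsumes them. Safe simplification of a single logic program is characterized by Ji et al. (2015). Theorem 5.1 treats the version that holds uniformly over lifts.

**Coverings, linear programs and time reversal.** The connection between finite coverings and equations such as (1) is known for classical constraints, in coding theory (Vontobel and Koetter 2005) and in constraint satisfaction (Butti and Dalmau 2021). Those settings have no derivation order.

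The idea of combining a linear program with a forward and a backward condition comes from reachability in continuous Petri nets (Fraca and Haddad 2015). Hofman and Lasota (2018) solve linear equations over ordered data, in which each coordinate carries one data value. This is close to our setting when sites are single atoms, whereas general sites carry tuples of values. Finite models of two-way fixpoint conditions, without counting, are studied by Bojańczyk (2002).

## 7 Conclusion and Future Work

For ground normal hybrid MKNF knowledge bases, counting, unfounded sets and unending sets account for all sound local propagation. Their combination is polynomial at bounded width, and it reduces to three simple inferences on the atomic layout. Allowing propagators to see short cycles makes the optimum uncomputable.

Our proof gives no bound on the size of the lift in Theorem 3.1. The algorithm does not need one, but a bound would be of interest. It also remains to treat disjunctive rules and to find good layouts automatically.

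## References

Angluin, D. 1980. Local and global properties in networks of processors. *STOC*.

Bojańczyk, M. 2002. Two-way alternating automata and finite models. *ICALP*.

Bridson, M. R. and Wilton, H. 2015. The triviality problem for profinite completions. *Inventiones Mathematicae* 202.

Butti, S. and Dalmau, V. 2021. Fractional homomorphism, Weisfeiler-Leman invariance, and the Sherali-Adams hierarchy for the constraint satisfaction problem. *MFCS*.

Dantchev, S. and Riis, S. 2001. "Planar" tautologies hard for resolution. *FOCS*.

Fages, F. 1994. Consistency of Clark's completion and existence of stable models. *Methods of Logic in Computer Science* 1.

Fraca, E. and Haddad, S. 2015. Complexity analysis of continuous Petri nets. *Fundamenta Informaticae* 137.

Hofman, P. and Lasota, S. 2018. Linear equations with ordered data. *CONCUR*.

Hustadt, U., Motik, B. and Sattler, U. 2005. Data complexity of reasoning in very expressive description logics. *IJCAI*.

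Ji, J., Liu, F. and You, J.-H. 2017. Well-founded operators for normal hybrid MKNF knowledge bases. *TPLP* 17.

Ji, J., Wan, H., Huo, Z. and Yuan, Z. 2015. Simplifying a logic program using its consequences. *IJCAI*.

Killen, S., Gao, W. and You, J.-H. 2023. Expanding the class of polynomial time computable well-founded semantics for hybrid MKNF. *ASPOCP*, CEUR-WS 3437.

Killen, S. and You, J.-H. 2021. Unfounded sets for disjunctive hybrid MKNF knowledge bases. *KR*.

Killen, S. and You, J.-H. 2023. Eliminating unintended stable fixpoints for hybrid reasoning systems. arXiv:2307.11286.

Kinahan, R., Killen, S., Wan, K. and You, J.-H. 2024. On the foundations of conflict-driven solving for hybrid MKNF knowledge bases. arXiv:2408.09626.

Knorr, M., Alferes, J. J. and Hitzler, P. 2011. Local closed world reasoning with description logics under the well-founded semantics. *Artificial Intelligence* 175.

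Liu, F. and You, J.-H. 2022. Alternating fixpoint operator for hybrid MKNF knowledge bases as an approximator of AFT. *TPLP* 22.

Motik, B. and Rosati, R. 2010. Reconciling description logics and rules. *Journal of the ACM* 57.

Riesz, M. 1923. Sur le problème des moments, troisième note. *Arkiv för Matematik, Astronomi och Fysik* 17.

Simons, P., Niemelä, I. and Soininen, T. 2002. Extending and implementing the stable model semantics. *Artificial Intelligence* 138.

Slobodskoi, A. M. 1981. Undecidability of the universal theory of finite groups. *Algebra i Logika* 20.

Vontobel, P. O. and Koetter, R. 2005. Graph-cover decoding and finite-length analysis of message-passing iterative decoding of LDPC codes. arXiv:cs/0512078.

## Appendix A Proofs

### Proof of Theorem 3.1

**Necessity.** Suppose a run induces $\Sigma$. Then $\Sigma$ has a scenario of every node. Weight each scenario by the number of node copies at which it is induced. The permutations $\pi_{C,s}$ show that (1) holds.

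Let $X$ be a nonempty unfounded set, and take the first atom copy in the derivation whose occurrence lies in $X$. Definition 3.6 provides a component $C$. The copy of $C$ adjacent to this atom's site copy contains an earlier atom copy whose occurrence lies in $X$, a contradiction. For an unending set, take the last such atom copy instead.

**Sufficiency.** Assume conditions 1–3. Since $\Sigma$ is balanced, the restrictions of its component scenarios lie in $\Sigma$. Also, each of its site scenarios extends to a member of $\Sigma$ at every adjacent component.

A *timing* of a scenario assigns increasing rational numbers to its entries. Let $V$ be the real vector space with a basis vector $[v,C,x]$ for each site scenario $v\in\Sigma$, each component $C$ adjacent to its site, and each timing $x$ of $v$. For a timed site scenario $(v,x)$ and a timed scenario $(u,y)$ of $C$, both from $\Sigma$, put
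$$\partial(v,x)=\sum_{D}[v,D,x],\qquad \partial(u,y)=-\sum_{s}[\,u|s,\;C,\;y|s\,],$$
where the sums range over adjacent nodes. Let $Q$ be the cone of finite nonnegative combinations of these vectors. Order automorphisms of $\mathbb Q$ act on $V$ and preserve $Q$. We seek a combination that sums to zero and uses every scenario of $\Sigma$.

**Lemma A.1.** *For each $v$ and $C$ as above, there are $h^+_{v,C},h^-_{v,C}\in V$ such that, for every timing $x$,*
$$[v,C,x]+h^+_{v,C}\in Q\qquad\text{and}\qquad-[v,C,x]+h^-_{v,C}\in Q .$$

*Proof.* We enumerate the occurrences so that the following holds. For each $(v',a)$ and each adjacent component $D$, there is a scenario $u^<(v',a,D)\in\Sigma$ of $D$, extending $v'$, in which all entries before $a$ display occurrences enumerated earlier. This is possible because the set of occurrences not yet enumerated, if nonempty, is not unfounded. A member that violates Definition 3.6 can be enumerated next. Condition 3 likewise gives a second enumeration and scenarios $u^>(v',a,D)$, with "after" in place of "before".

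We now grow a finite tree whose vertices are labeled by scenarios. A site vertex has one *slot* for each adjacent component. An open slot $D$ can be *filled* with a scenario $u$ of $D$ that extends the vertex's label. This closes the slot and attaches a vertex labeled $u$. For each other site $s'$ adjacent to $D$, it also attaches a new vertex labeled $u|s'$, whose slot $D$ is closed and whose other slots are open.

The *points* of the tree are the entries of its site vertices. The entries of a component vertex are identified with the points of its neighbors. The sequences at all vertices generate a strict partial order on the points. Indeed, by the density of $\mathbb Q$, a timing can be extended across each filling, so no cycle arises.

Start with a root labeled $v$. Declare its slot $C$ closed and its other slots open, and proceed in two phases.

1. Color all points of the root red. While some vertex, labeled $v'$, has a red point and an open slot $D$, let $a$ be its last red point. Fill the slot with $u^<(v',a,D)$, and color red the new points that precede $a$ in that scenario.
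2. Color all existing points blue, keeping any red color as well. While some vertex, labeled $v'$, has a blue point and an open slot $D$, let $a$ be its first blue point. Fill the slot with $u^>(v',a,D)$, and color blue the new points that follow $a$.

In phase 1, the last red point of a new vertex comes earlier in the enumeration than that of its parent. So the depth is bounded and the phase terminates. The same argument applies to phase 2.

In the sequence at every vertex, the red points form an initial segment and the blue points form a final segment. Here we use that components added in phase 1 are entirely blue, and that those added in phase 2 contain no red point. So the red set is downward closed and the blue set is upward closed. The root's points have both colors, whereas the points of a vertex with a remaining open slot have neither. These two groups of points are therefore incomparable.

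Fix a timing of the whole tree, and let $h^+_{v,C}$ be the sum of the basis vectors of its open slots. Given any timing $x$ of $v$, assign $x$ to the root and keep the fixed times at the vertices with open slots. By incomparability, this partial assignment is strictly monotone. By density, it extends to all points, one at a time. Now sum $\partial$ over the tree. The filled slots cancel, which leaves $[v,C,x]+h^+_{v,C}$. Hence this vector lies in $Q$.

For the second claim, fix a scenario $u\in\Sigma$ of $C$ with $u|s=v$, and put $h^-_{v,C}=\sum_{s'\ne s}h^+_{u|s',C}$. Extend $x$ to a timing $y$ of $u$. Then
$$-[v,C,x]+h^-_{v,C}=\partial(u,y)+\sum_{s'\neq s}\bigl([\,u|s',C,y|s'\,]+h^+_{u|s',C}\bigr)\in Q.\qquad\square$$

Fix a finite set $Z\subset\mathbb Q$ that contains all times used in the vectors $h^\pm_{v,C}$ and is large enough to time every scenario. Let $V_Z$ be the finite-dimensional span of the basis vectors with times in $Z$. By Lemma A.1, every basis vector and its negative lie in $Q+V_Z$. Hence $V=Q+V_Z$.

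**Lemma A.2.** *A linear functional $\varphi:V\to\mathbb R$ that is nonnegative on $Q$ vanishes on $Q$.*

*Proof.* Lemma A.1 gives $-\varphi(h^+_{v,C})\le\varphi([v,C,x])\le\varphi(h^-_{v,C})$. So $\varphi$ is bounded on the basis.

For $k\geq 1$, cut its range into finitely many intervals of length $1/k$. Apply Ramsey's theorem to the increasing tuples of integers, once for each pair $v,C$. This gives a set $Y_k$ of size $|Z|$ such that each $\varphi([v,C,x])$ varies by at most $1/k$ as $x$ ranges over the timings in $Y_k$. After passing to a subsequence, these values converge to constants $c_{v,C}$.

Define the functional $\bar\varphi$ by $\bar\varphi([v,C,x])=c_{v,C}$. Let $g_k$ be an order automorphism of $\mathbb Q$ that maps $Z$ onto $Y_k$. Then
$$\lim_k\varphi(g_kh)=\bar\varphi(h)\qquad\text{for all }h\in V_Z.\tag{2}$$

For $z\in\Sigma$, the number $\delta(z)=\bar\varphi(\partial(z,y))$ does not depend on the timing $y$. Choosing $y$ in $Z$ and using (2), we get $\delta(z)\ge0$. Let $\lambda$ be a weighting that is positive on $\Sigma$. By (1),
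$$\sum_{z\in\Sigma}\lambda(z)\delta(z)=\sum_{v,C}c_{v,C}\Bigl(\lambda(v)-\sum_{u\text{ of }C,\ u|s=v}\lambda(u)\Bigr)=0 .$$
So every $\delta(z)$ is zero, and $\bar\varphi$ vanishes on $Q$. In particular, $\bar\varphi(h^\pm_{v,C})=\mp c_{v,C}$.

Now let $x$ be any timing. Apply Lemma A.1 to $g_k^{-1}x$ and then apply $g_k$. This shows that $\pm[v,C,x]+g_kh^\pm_{v,C}\in Q$. Applying $\varphi$ and using (2), we obtain $\pm\varphi([v,C,x])\ge\pm c_{v,C}$ for both signs. Thus $\varphi=\bar\varphi$. $\square$

We next use the extension theorem of Riesz (1923). It states that if $Q$ is a convex cone in a real vector space $V$, and $V_0$ is a subspace with $V=Q+V_0$, then every linear functional on $V_0$ that is nonnegative on $Q\cap V_0$ extends to one on $V$ that is nonnegative on $Q$.

Suppose the finite-dimensional cone $Q\cap V_Z$ is not a linear subspace. Then $0$ lies on its relative boundary. A supporting hyperplane at $0$ gives a functional that is nonnegative on this cone and positive somewhere on it. Its extension to $V$ contradicts Lemma A.2. So $Q\cap V_Z$ is a subspace.

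Time each $z\in\Sigma$ within $Z$, and let $q$ be the sum of the resulting vectors $\partial(z,y)$. Then $-q\in Q$. Hence some finite nonnegative combination of the vectors $\partial(z,y)$ is zero and uses every $z\in\Sigma$. These vectors have integer coordinates, so the positive coefficients can be chosen rational, and then integral. Take that many copies of each timed scenario.

Cancellation at $[v,C,x]$ says that there are as many copies of $(v,x)$ as there are copies of timed scenarios of $C$ that restrict to $(v,x)$. Match them. This gives a bijection between the copies at any two adjacent nodes, so their number is constant on each connected part of the layout graph. By repeating the parts suitably often, we may assume that it is the same positive number $N$ everywhere. The bijections now define a lift.

Let $J$ be the set of listed atom copies. It agrees with $(\tilde T,\tilde F)$ and satisfies every component copy. An atom copy with entry $(a,C)$ is derived by a rule in the matched copy of $C$ whose positive body has smaller times. Listing $J$ by time, with ties broken arbitrarily, therefore gives a derivation. The times within one node copy are distinct, so this run induces exactly $\Sigma$. $\square$

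### Proof of Theorem 3.2

(1) Let $\Sigma'$ be induced by a run, and suppose $\Sigma'\subseteq\Sigma$ at some stage of Algorithm 1. A positive weighting of $\Sigma'$ is a weighting of $\Sigma$, so the first kind of deletion spares $\Sigma'$. If $X$ is unfounded or unending in $\Sigma$, its restriction to the occurrences of $\Sigma'$ has the same property in $\Sigma'$. That restriction is empty by Theorem 3.1. So the final set $\Sigma^*$ contains the scenarios of every run.

If some node has no scenario in $\Sigma^*$, there is therefore no run. Otherwise $\Sigma^*$ satisfies the conditions of Theorem 3.1 and is itself induced by a run. The claim follows.

(2) Soundness is the case $N=1$ of part 1, and monotonicity is immediate from part 1. Locality holds because a lift of a lift is a lift, up to renaming.

Suppose a sound local $\Phi$ makes $a$ true. By locality it makes all copies of $a$ true in every lift. By soundness they are true in every model agreeing with $(\tilde T,\tilde F)$. So $S$ makes $a$ true. False atoms are treated in the same way.

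(3) There are $n^{O(w)}$ scenarios, and every round except the last deletes one. Whether a scenario $z$ can have positive weight is a linear feasibility problem, namely (1) together with $\lambda(z)\ge1$. The two greatest sets are computed by iterated removal. Each step is polynomial in the number of scenarios and $n$. $\square$

### Proof of Proposition 3.1

By Theorem 3.2, it suffices to show that each inference from $(T,F)$ holds in every run. This is clear for rule application and unit propagation, since every copy of an atom of a clause lies in a copy of that clause.

Renumber the copies of each site so that the permutations at the component containing $\mathcal H$ are identities. Then each layer $J_i=\{a\mid a_i\text{ is true}\}$ satisfies $\mathcal H$ and agrees with $(T,F)$. So it contains the consequences of $\mathsf{OB}_{\mathcal O,T}$.

Let $X$ be unfounded w.r.t. $(T,F)$, and suppose $a_i$ is the first derived copy of a member of $X$. Let $R$ consist of the rules of $\mathcal P$ that have a copy deriving an atom of layer $i$ no later than $a_i$. Every other atom of that layer up to $a_i$ is derived by $\mathcal H$ within the layer. Hence $\mathcal H\cup\mathit{head}(R)\models a$.

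Since $T\cup\mathit{head}(R)\subseteq J_i$, the set $\mathit{head}(R)$ is admissible. No rule of $R$ is blocked, and by the choice of $a_i$ none has a positive body atom in $X$. This contradicts the unfoundedness of $X$. $\square$

### Proof of Theorem 3.3

(1) We first check that the three inferences hold in every run. For (U) we argued this above. A derivation can use only copies of unblocked proper rules, so (F) follows by induction along the derivation. In (B), each of the $N$ copies of $a$ must be derived by a copy of the one available rule. All copies of that rule therefore have true bodies, and together they contain all copies of its body atoms.

Conversely, let $(T,F)$ be closed under the three inferences and free of conflict. We construct a lift with $N=2$ in which
$$J=\{a_1\mid a\notin F\}\cup\{a_2\mid a\in T\}$$
is a model. It suffices to specify one copy of each rule, since the other copy receives the remaining indices.

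By (F), each $a\notin F$ has an unblocked proper rule $r(a)$ whose positive body enters $A$ before $a$ does. Give its first copy the head $a_1$, positive body atoms with index 1, and negative body atoms with index 2. These copies derive all the atoms $a_1$ of $J$, in order.

The second copy of $r(a)$ has a true body exactly when the body of $r(a)$ is true in $(T,F)$. In that case $a\in T$ by (U), and this copy derives $a_2$ from second copies of earlier atoms of $T$.

Suppose instead that $a\in T$ and the body of $r(a)$ is not true in $(T,F)$. By (B), there is another unblocked proper rule for $a$. Give one copy of it the head $a_2$, positive body atoms with index 1, and negative body atoms with index 2. This copy derives $a_2$. The other copy has the true head $a_1$.

By (U), the clause of each remaining rule is tautological, or has a true literal, or has two undecided literals on different atoms. In the first two cases, any indices will do. In the last case each of the two literals has one true copy, and we place these in different copies of the rule.

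So $J$ satisfies the lift. It has a derivation that lists the atoms with index 1 and then those with index 2, each in their order of entry into $A$. Theorem 3.2 completes the proof.

(2) Only the clauses of the canonical presentation need attention. We treat the three inferences in turn.

- For (U), test $\mathsf{OB}_{\mathcal O,T}$ for consistency and add its consequences to $T$. If there is no conflict, falsify each undecided $b$ for which $\{b\}$ is not admissible. This matches unit propagation, because a minimal subset of $T\cup\{b\}$ that entails $\bot$ or an atom of $F$ must then contain $b$.
- For (F), the unblocked clauses add to $A$ exactly the consequences of $\mathsf{OB}_{\mathcal O,A\setminus F}$.
- For (B), the unblocked clauses with head $a$ correspond to the minimal subsets of $D=\mathsf{KA}(\mathcal K)\setminus(F\cup\{a\})$ that entail $a$. If there is one, find one, say $B$, by deleting atoms. It is unique if and only if no $D\setminus\{b\}$ with $b\in B$ entails $a$.

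Each step uses polynomially many tests, and there are linearly many rounds.

(3) Let $S_{\mathcal K}(T,F)=(T^*,F^*)$ be free of conflict, and let $(T',F')\sqsubseteq(T^*,F^*)$. By (U), rule application, entailment and unit propagation from $(T',F')$ stay below $(T^*,F^*)$.

Let $a\notin F^*$. By (U), the set $\{a\}$ is admissible for $(T^*,F^*)$, and hence for $(T',F')$. The rule $r(a)$ from part 1 is either an unblocked rule of $\mathcal P$ or an entailment. By induction on the order of entry into $A$, we get $a\in\mathsf{Atmost}(T',F')$. So every step of $E^\circ_{\mathcal K}$ stays below $(T^*,F^*)$. Example 2 shows strictness. $\square$

### Proof of Theorem 3.4

Faithful lifts are closed under composition. As in Theorem 3.2, the strongest propagator therefore infers what holds in all models of all faithful lifts.

We use a theorem of Slobodskoi (1981), in the form stated by Bridson and Wilton (2015). There is a finitely presented group $G$ for which it is undecidable whether a given word is trivial in every finite quotient of $G$.

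Given a word $\omega$, add a generator $t$ and the relation $t=\omega$. Triangulate the presentation complex and subdivide it barycentrically. This gives a finite connected complex $\Delta$ with fundamental group $G$, in which any three pairwise adjacent vertices span a triangle. The loop $t$ becomes a simple cycle $a^0,\dots,a^k$.

The atoms are the vertices of $\Delta$ and one further atom $b$. The ontology is $\neg(a^k\wedge a^0)$, presented by one constraint. The rules are:

- $\mathbf Ka^{j+1}\leftarrow\mathbf Ka^j$ for $j<k$;
- $\mathbf Ka\leftarrow\mathbf Ka,\mathbf Ka'$, once for each edge $\{a,a'\}$ outside the cycle;
- $\mathbf Ka^0\leftarrow\mathbf{not}\,b$ and $\mathbf Kb\leftarrow\mathbf{not}\,a^0$.

In the atomic layout, the cycles of length at most six are the subdivided boundaries of the triangles of $\Delta$ and one cycle through $a^0$ and $b$. So the faithful lifts are the finite coverings of $\Delta$, with each copy of $a^0$ paired with its own copy of $b$. Following the loop $t$ permutes the copies of $a^0$. This permutation $\sigma$ is the action of $\omega$ on the fiber.

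If $\sigma$ is the identity, a true copy of $a^0$ derives the copy of $a^k$ with which it shares a constraint. So all copies of $a^0$ are false in every model.

If $\sigma(i)\ne i$, take the $i$-th copy of $a^0$, the chain of atoms it derives, and the partners of all other copies of $a^0$. These atoms form a model.

Every finite $G$-set arises from a covering. Hence the propagator makes $a^0$ false from $(\emptyset,\emptyset)$ if and only if $\omega$ is trivial in every finite quotient of $G$. $\square$

### Proof of Theorem 4.1

By soundness, the procedure fails only if there is no model. Suppose it reaches a total pair $(T,F)$ without conflict. By Theorem 3.2, $\tilde T$ is a model of some lift, so $T$ satisfies $\Pi$ classically. In a derivation of $\tilde T$, keep the first copy of each atom and forget the indices. This gives a derivation of $T$. $\square$

### Proof of Theorem 4.2

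Remove two opposite white corners from a $2m\times2m$ chessboard, and take one atom for each position of a domino. The ontology forbids any two dominoes that share a white cell. For each black cell and each domino $e$ on it, there is a rule
$$\mathbf Ke\leftarrow\mathbf{not}\,e_1,\dots,\mathbf{not}\,e_k,$$
where $e_1,\dots,e_k$ are the other dominoes on that cell. Sites are single atoms, and the rules or constraints of each cell form one component. The width is at most four.

In a model of a lift, each copy of a black cell has at least one true domino, and each copy of a white cell has at most one. Each domino copy belongs to one cell copy of each color. Since there are more black cells than white ones, no lift has a model. By Theorem 3.2, $S$ returns a conflict.

Consider the clauses saying that every cell is covered exactly once. Every resolution refutation of them has size $2^{\Omega(m)}$ (Dantchev and Riis 2001). The clause of each rule is among them.

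Suppose $(T,F)$ falsifies none of these clauses. Then $\mathsf{OB}_{\mathcal O,T}$ is consistent and entails no atom outside $T$. If $e\notin F$ overlaps no other true domino, then $\{e\}$ is admissible, and the rule for $e$ is unblocked and has an empty positive body. So $e$ belongs to no unfounded set and lies in $\mathsf{Atmost}(T,F)$.

Thus every inference of $E$ or $E^\circ$ is a unit propagation on the chessboard clauses. A search with $d$ decisions therefore yields a resolution refutation of size $O(m^2(d+1))$, and so $d=2^{\Omega(m)}$. $\square$

### Proof of Theorem 5.1

Let $\Pi_A$ be $\Pi$ with the atoms of $A$ added as facts. Place each new fact in a component adjacent to its site, so that the layout graph is unchanged. The set $A$ is locally safe if and only if two conditions hold in every lift:

- **(a)** every model of $\tilde\Pi$ contains $\tilde A$;
- **(b)** every model of $\tilde\Pi_A$ is a model of $\tilde\Pi$.

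Condition (a) is read off from $S_{\mathcal K}(\emptyset,\emptyset)$.

For (b), note that a model $J$ of $\tilde\Pi_A$ satisfies $\tilde\Pi$ classically. It has no derivation in $\tilde\Pi$ exactly when there is a nonempty $Y\subseteq J$ such that every rule of $\tilde\Pi$ with head in $Y$ and a true body has a positive body atom in $Y$.

Give each entry in the scenarios of $\Pi_A$ an additional bit that marks membership in $Y$. Keep only the component scenarios in which the rules from $\Pi$ satisfy the condition on $Y$. The proofs of Theorems 3.1 and 3.2(1) apply unchanged to marked scenarios, since they copy and match whole entries. Hence (b) fails if and only if the deletions of Algorithm 1 leave a scenario at every node and leave some marked entry. There are still $n^{O(w)}$ scenarios. $\square$
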